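\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\cc}{c_{\rm c}}
\newcommand{\ci}{c_\infty}
\newcommand{\ls}{l_{\rm s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Global Event-Triggered Stabilization of Neuron Growth\\ with an Arbitrarily Long Dwell-Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
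\maketitle

\begin{abstract}
We construct an event-triggered full-state feedback, acting at the soma, that globally stabilizes the nonlinear moving boundary model of tubulin-driven axon growth. The model parameters, the target length, the decay rate, and the minimum dwell-time are arbitrary positive numbers. From every initial state with positive length, the closed-loop solution exists for all time, the axon does not collapse, and the error decays at the prescribed rate in $L_2$-norm. The overshoot constant depends on a bound for the initial state and for the reciprocal of the initial length, and we show that it cannot be uniform over all initial states. Under one inequality between the parameters, which the published biological values satisfy, a variant of the controller also keeps nonnegative concentrations nonnegative, with the initial error measured in the maximum norm. The feedback is linear near the target. Elsewhere it is defined through a value function and is not given in closed form.
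\end{abstract}

\section{Introduction}

A neuron reaches its target by extending an axon, which is assembled from tubulin produced in the soma. Injury and disease can stop this process or reverse it. Treatments that promote regrowth, such as chondroitinase ABC \cite{bradbury}, are given in repeated doses, and clinical practice limits how often a dose can be changed. A damaged axon also need not be close to its desired length. This raises the question of whether the length can be regulated from an arbitrary initial state when the shortest time between two interventions is imposed in advance.

Diehl, Henningsson, Heyden, and Perna \cite{diehl} describe axon growth by a reaction-advection-diffusion Partial Differential Equation (PDE) on a moving domain, coupled to Ordinary Differential Equations (ODEs) for the growth cone and the length. Demir, Koga, and Krstic stabilized this model by backstepping, with state feedback \cite{dkk21}, with output feedback \cite{dkk22}, and with input delay \cite{dkkdelay}. These results are local and use inputs that vary continuously. For semilinear heat equations on a fixed domain, large transitions along a connected family of steady states were obtained by Coron and Tr\'elat \cite{coron} and, under positivity constraints, by the staircase method of Pighin and Zuazua \cite{pighin}.

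Piecewise constant inputs have been studied for the related Stefan problem. Koga, Karafyllis, and Krstic \cite{kkk} prove global exponential stability under a Zero-Order Hold (ZOH), for a sufficiently large setpoint and a gain matched to the sampling period. Rathnayake and Diagne \cite{rathnayake} give an observer-based event-triggered design. In the one-phase setting of these works, a positive input makes the interface monotone, and an axon has no such property. For the axon, Demir, Koga, and Krstic \cite{source} combine backstepping with a dynamic trigger. Their main theorem states $Z(t)\le cZ(0)e^{-\Gamma t}$ for the squared $L_2$ error $Z$, for some $\Gamma$ and for sufficiently small $Z(0)$, with a dwell-time determined by the design. Demir, Diagne, and Krstic \cite{petc} obtain local exponential convergence with a periodic trigger, assuming well-posedness and the inequality $g>2D+a$ between the degradation, diffusion, and transport constants. To our knowledge, these are the strongest event-triggered results in the literature on this model.

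This paper contributes (i) the estimate of \cite{source} for initial states of any size and with any prescribed rate, for all parameter values, (ii) a minimum dwell-time that can be prescribed arbitrarily large, independently of the initial state, (iii) a proof of closed-loop well-posedness, and (iv) a variant that preserves nonnegative concentrations, which for the boundary condition of \cite{source,petc} requires $g>D+a$. Our controller differs from the backstepping law, and we make no global claim about that law. The main new step is a topological degree argument. It shows that three long holds take any state very close to the steady state of a short axon. From there we follow the steady states, as in \cite{coron,pighin}, and we convert the resulting open-loop inputs into a feedback through a value function, in the spirit of \cite{sontag83,clss}.

\section{Modeling of Axon Growth}

This section presents the model, its steady states, and the notion of solution.

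\subsection{The moving boundary model}

Let $D,a,g,\lc,r_{\rm g},\tilde r_{\rm g},\ci>0$ and $\theta\ge0$. The tubulin concentration $c(x,t)$ in the axon, the concentration $\cc(t)$ in the cone, and the length $l(t)$ obey
\begin{align}
c_t&=\cL c:=Dc_{xx}-ac_x-gc,\qquad 0<x<l(t),\label{sys1}\\
c_x(0,t)+\theta c(0,t)&=-q(t),\qquad c(l(t),t)=\cc(t),\label{sys2}\\
\lc\dot\cc&=(a-g\lc)\cc-Dc_x(l(t),t)-(r_{\rm g}\cc+\tilde r_{\rm g}\lc)(\cc-\ci),\label{sys3}\\
\dot l&=r_{\rm g}(\cc-\ci).\label{sys4}
\end{align}
The input is $q(t)\in\R$. The plant of \cite{source,petc} is the case $\theta=1$. We write
\[
r=r_{\rm g},\quad \rho=\frac{\tilde r_{\rm g}\lc}{r},\quad z=\cc-\ci,\quad v=\dot l=rz,\quad \nu=\theta+\frac aD,\quad \sigma=D\theta^2+a\theta-g,
\]
so that the last term in \eqref{sys3} is $-(\cc+\rho)v$.

A \emph{state} is a triple $S=(c,\cc,l)$ with $l>0$, $\cc\in\R$, and $c\in L_2(0,l)$. It is \emph{nonnegative} if $c\ge0$ and $\cc\ge0$. Norms $\|\cdot\|_p$ are taken over the current spatial domain, and $s^\pm=\max\{\pm s,0\}$ for a real quantity $s$. We set
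\[
\Xi(S)=\|c\|_2+|\cc|+l+1/l,\qquad B_R=\{S:\Xi(S)\le R\}.
\]
A solution \emph{collapses} if $l$ tends to zero in finite time.

For a smooth weight $\psi(x,t)$, let $I_\psi=\int_0^lc\psi\,dx+\lc\cc\psi(l)$. Two integrations by parts give
\begin{align}
\dot I_\psi={}&Dq\psi(0)+D\big(\nu\psi(0)+\psi_x(0)\big)c(0)+\int_0^lc\,(\psi_t+D\psi_{xx}+a\psi_x-g\psi)\,dx\notag\\
&-\cc\big(D\psi_x(l)+g\lc\psi(l)\big)-\rho v\psi(l)+\lc\cc\tfrac{d}{dt}\psi(l(t),t).\label{moment}
\end{align}
In particular, the total tubulin $M=I_1+\rho l$ and the moment $y=I_{e^{-\nu x}}-\lc\ci$ satisfy
\begin{align}
\dot M&=Dq+D\nu c(0)-gM+g\rho l,\label{mass}\\
\dot y&=Dq+\sigma\int_0^lce^{-\nu x}dx+e^{-\nu l}\big[(D\nu-g\lc)\cc-(\rho+\nu\lc\cc)v\big].\label{ydot}
\end{align}

\subsection{Steady-state solutions}

Let $\lambda>0>-\mu$ be the roots of $Ds^2-as-g=0$, and define
\[
\varphi(s)=\ci\big(K_+e^{-\lambda s}+K_-e^{\mu s}\big),\qquad K_+=\frac{\lambda(1-\mu\lc)}{\lambda+\mu},\quad K_-=\frac{\mu(1+\lambda\lc)}{\lambda+\mu}.
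\]
For each $L>0$, the state $E_L=(\varphi(L-\cdot),\ci,L)$ is steady under the input $q^*(L)=\varphi'(L)-\theta\varphi(L)$. We have $\varphi>0$ on $[0,\infty)$. This is clear if $K_+\ge0$, and otherwise $\varphi$ increases from $\varphi(0)=\ci$. The limiting input at zero length is
\[
q_0=q^*(0)=\ci(g\lc/D-\nu),\qquad\text{and we put}\quad q_-=\min\{0,q_0\}.
\]

\subsection{Reference error and well-posedness}

For a target length $\ls>0$, the error measure of \cite{source} is
\[
Z=\|c-\varphi(\ls-\cdot)\|_2^2+z^2+(l-\ls)^2 .
\]
We also use the distance $d_L(S)=\|c-\varphi(L-\cdot)\|_\infty+|z|+|l-L|$.

To fix the domain, let $j(\xi,l)=e^{\alpha(l)(1-\xi)}$, where the smooth function $\alpha$ is determined by $\int_0^1j\,d\xi=l$. Put $x(\xi,l)=\int_0^\xi j$ and $\hat c(\xi)=c(x(\xi,l))$. We identify $S$ with $\bx=(\hat c,\cc,l)$ in $\cH=L_2(0,1)\times\R^2$, where the second component carries the weight $\lc$, and we write $\be_L$ for $E_L$. If $l$ stays in a compact subset of $(0,\infty)$, then $Z$ and $\|\bx-\be_{\ls}\|_{\cH}^2$ are comparable, because $j$ and $1/j$ are bounded and $x$ is Lipschitz in $l$.

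Let $\cV=\{\bx:\hat c\in H^1,\ \hat c(1)=\cc\}$ and $\cW=L_2(0,T;\cV)\cap H^1(0,T;\cV')\subset C([0,T];\cH)$. Since $j(1,l)=1$, the fluxes at the tip cancel when the equations are tested against $\boldsymbol\eta=(\eta,\eta(1),\eta_l)\in\cV$:
\begin{align}
\langle\dot\bx,\boldsymbol\eta\rangle={}&-D\int_0^1\frac{\hat c_\xi}{j}\Big(\frac\eta j\Big)_\xi d\xi+\int_0^1\Big[(vx_l-a)\frac{\hat c_\xi}{j}-g\hat c\Big]\eta\,d\xi+D\big(q+\theta\hat c(0)\big)\frac{\eta(0)}{j(0,l)}\notag\\
&+\big[(a-g\lc)\cc-(\cc+\rho)v\big]\eta(1)+v\eta_l.\label{weak}
\end{align}
A \emph{solution} on $[0,T]$ is a function $\bx\in\cW$ with $l>0$ that satisfies \eqref{weak}.

\begin{lemma}\label{lem:wp}
Each initial state and each locally square integrable input determine a unique maximal solution, with the following properties.
\begin{itemize}
\item[(i)] The data for which it exists on $[0,T]$ form an open set, on which $\bx\in\cW$ depends smoothly on the data.
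\item[(ii)] For $t>0$, $c$ is smooth up to both boundaries wherever $q$ is smooth. For constant $q$ and $t>0$, $\bx(t)\in\cV$ depends continuously on the data.
\item[(iii)] Bounds on the data and on $l$, $1/l$, $\cc$ over $[0,T)$ give a bound on $\|\bx\|_{\cW}$, and the solution then continues past $T$.
\end{itemize}
\end{lemma}

\begin{proof}
Equation \eqref{weak} has the form $\dot\bx=-\mathcal A(l,\cc)\bx+f(\cc)+q\mathcal B(l)$, with coefficients that are smooth in $(l,\cc)$. The operator $\mathcal A:\cV\to\cV'$ is bounded and satisfies G\aa rding's inequality, locally uniformly in $(l,\cc)$. By Lions' theorem \cite{lions}, a linear equation with such an operator, measurable in time, has a unique solution in $\cW$, bounded by its data in $\cH\times L_2(0,T;\cV')$.

Prescribe $(l,\cc)$ in the coefficients, within a small ball of $C([0,T];\R^2)$ about the initial values. The resulting solution is Lipschitz in the prescribed pair, with constant $C(\|\bx\|_{L_2(0,T;\cV)}+\|q\|_{L_2(0,T)}+\sqrt T)$. This constant is small when the ball and $T$ are small, so the contraction principle gives local existence and uniqueness. Lions' estimate also gives (iii).

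The linearization about a solution contains one additional term, of $\cV'$-norm at most $b(t)\|\delta\bx\|_{\cH}$ with $b\in L_2(0,T)$. It is uniquely solvable by the energy estimate and Gronwall's inequality, so the implicit function theorem gives (i). For (ii) we use Angenent's parameter argument \cite{angenent}. The function $\bx(\kappa t)$ solves an equation that depends smoothly on $\kappa$. Differentiating at $\kappa=1$ shows that $t^k\partial_t^k\bx\in\cW$ for all $k$, continuously in the data when $q$ is constant. Smoothness in $x$ then follows from \eqref{sys1}.
\end{proof}

\section{Sample-based Control Design}

Fix a dwell-time $\tau>0$ and a rate $\Gamma>0$. A \emph{hold} $(q,h)$ applies the constant input $q$ for a time $h\ge\tau$. A \emph{schedule} for a state is a finite or infinite sequence of holds under which the solution does not collapse. We say that $S$ can be \emph{steered to} $E_L$ if it has an infinite schedule along which $d_L\to0$ at the switching times. The letter $C$ denotes constants that may change from line to line.

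\subsection{Estimates under held inputs}

The estimates in this subsection do not require a positive lower bound on the length.

\begin{lemma}\label{lem:lin}
Let $b>0$ be Lipschitz on $[0,T]$. Let $u_t=\cL u$ on $0<x<b(t)$, with $u(\cdot,0)=u_0\in L_2$, $-u_x(0,t)-\theta u(0,t)=f(t)$ bounded and piecewise smooth, and $u(b(t),t)=\beta(t)$ continuous. Then, with $C$ depending only on $T$ and the parameters,
\begin{align}
\|u^+(t)\|_\infty&\le C\Big(\min\{\|u_0^+\|_\infty,t^{-1/2}\|u_0^+\|_1\}+\int_0^t\frac{f^+(s)}{\sqrt{t-s}}\,ds+\sup_{[0,t]}\beta^+\Big),\label{lina}\\
\|u(t)\|_1&\le C\|u_0\|_1+Cb(t)\sup_{[0,t]}(|f|+|\beta|).\label{linb}
\end{align}
For each $\eta>0$ there is $\gamma>0$, depending on $b$ only through its Lipschitz constant, such that
\begin{equation}
e^{-\gamma t}\|u(t)\|_1\le C\big(\|u_0\|_1+\|f\|_{L_1(0,t)}\big)+\eta\sup_{s\le t}e^{-\gamma s}|\beta(s)|.\label{linc}
\end{equation}
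\end{lemma}

\begin{proof}
The problem has a comparison principle. Indeed, if $w$ is the positive part of a subsolution with nonpositive data, then $w$ vanishes at $b(t)$ and
\[
\tfrac12\tfrac d{dt}\|w\|_2^2\le-D\|w_x\|_2^2+(D\theta+a/2)w(0)^2\le C\|w\|_2^2,
\]
so $w=0$. The Green function of the same Robin problem on the half-line, given by the method of images, satisfies $0\le\mathcal G(x,\xi,t)\le Ct^{-1/2}e^{-(x-\xi)^2/(Ct)}$ for $t\le T$. Suppose that $\omega\ge0$, $\omega_t\ge\cL\omega$, $-\omega_x(0)-\theta\omega(0)\ge0$, and $\omega(b(t),t)\ge e^{\gamma t}$. Comparison gives
\[
u(x,t)\le\int\mathcal G(x,\xi,t)u_0^+(\xi)\,d\xi+D\int_0^t\mathcal G(x,0,t-s)f^+(s)\,ds+\omega(x,t)\sup_{s\le t}e^{-\gamma s}\beta^+(s),
\]
and the same holds for $-u$. The choice $\omega=e^{\gamma t}(1+e^{-2\theta x})$ with $\gamma=4D\theta^2+2a\theta$ gives \eqref{lina} and \eqref{linb}. For \eqref{linc}, take $\omega=e^{\gamma t}(e^{-k(b-x)}+2e^{-kx})$ with $k\ge3\theta$ large and $\gamma=Dk^2+k(a+\|\dot b\|_\infty)$. Its integral over $(0,b)$ is at most $3e^{\gamma t}/k$.
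\end{proof}

\begin{lemma}\label{lem:side}
Let $\varsigma=\pm1$, let $q$ be bounded and piecewise smooth, and let $(\varsigma q)^+\le Q_0$ on $[0,T]$. Put $P=\|(\varsigma c)^+\|_1+\lc(\varsigma\cc)^+$ and $w_0=(\varsigma c(\cdot,0))^+$. While the solution exists and $t\le T$,
\begin{align}
\dot P&\le DQ_0+D\nu(\varsigma c(0,t))^++\rho r\ci\varsigma^+,\label{kato}\\
P(t)&\le C\big(P(0)+Q_0+\varsigma^+\big),\notag\\
\|(\varsigma c)^+(t)\|_\infty&\le C\big(\min\{\|w_0\|_\infty,t^{-1/2}\|w_0\|_1\}+P(0)+Q_0+\varsigma^+\big),\notag
\end{align}
where $C$ depends only on $T$ and the parameters. Hence a solution can end in finite time only by collapse, and nonnegative inputs preserve nonnegative states.
\end{lemma}

\begin{proof}
Let $w=\varsigma c$. Take smooth convex approximations $H$ of $s\mapsto s^+$ that vanish on $(-\infty,0]$, with $0\le H'\le1$ and $sH'-H\to0$ uniformly. Differentiate $\int_0^lH(w)\,dx+\lc H(w(l))$. The interior terms are nonpositive. The terms at $x=0$ are $D(\varsigma q+\theta w)H'+aH$. At $x=l$ the fluxes cancel and leave
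\[
(a-v)(wH'-H)-g\lc wH'-\rho r(w-\varsigma\ci)H'.
\]
Passing to the limit gives \eqref{kato}, in integrated form. Estimate \eqref{lina} with $\beta^+\le P/\lc$ bounds $w^+$ by $C(t^{-1/2}P(0)+Q_0+\sup_{[0,t]}P)$. Gronwall's inequality then bounds $P$, and \eqref{lina} gives the third estimate.

The two signs together bound $\cc$, so $l$ is Lipschitz on bounded time intervals. By Lemma~\ref{lem:wp}(iii), the solution continues unless $l\to0$. The last assertion is the case $\varsigma=-1$, $P(0)=Q_0=0$.
\end{proof}

\begin{lemma}\label{lem:der}
Fix a state reached at the end of a hold. Continue from it by at most two holds whose values and durations are bounded by a given constant. There is one constant $C$ such that, along all these continuations and up to collapse,
\begin{equation}
l+|c|+|c_x|+|\dot z|\le C,\qquad |c_{xx}|\le C\big(1+(t-t_j)^{-1/2}\big),\label{der}
\end{equation}
where $t_j$ is the latest switching time. Moreover, take two pieces of these solutions with the same constant input, each shifted to start at time $0$, and let
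$\Delta=|l_1-l_2|+|z_1-z_2|+\int_0^{\min\{l_1,l_2\}}|c_1-c_2|\,dx$. Then
\begin{equation}
\Delta(t)\le C\Delta(0).\label{lip}
\end{equation}
\end{lemma}

\begin{proof}
Start in the middle of the fixed hold, where the solution is smooth, and mollify the jumps of $q$. This keeps $\sup|q|$ and $\|\dot q\|_{L_1}$ bounded. Lemma~\ref{lem:side} bounds $c$, $v$, and $l$. The function $c_t$ solves the problem of Lemma~\ref{lem:lin} with $f=\dot q$ and $\beta=\dot\cc-vc_x(l)$. Integrating \eqref{sys1} from $x=0$ gives $\|c_x\|_\infty\le C(1+\|c_t\|_1)$. By \eqref{sys3}, it follows that $|\beta|\le C_1(1+\|c_t\|_1)$. Now \eqref{linc} with $\eta=1/(2C_1)$ bounds $\|c_t\|_1$, and hence $c_x$, $\dot z$, and $\beta$. Then \eqref{lina} gives $|c_t|\le C+C\int(t-s)^{-1/2}|\dot q(s)|\,ds$. These bounds pass to the limit by Lemma~\ref{lem:wp}(i), which proves \eqref{der}.

For \eqref{lip}, apply Lemma~\ref{lem:lin} to $u=c_1-c_2$, with $b=\min\{l_1,l_2\}$ and $f=0$. Put $n(t)=\sup_{[0,t]}(|M_1-M_2|+|l_1-l_2|)$. By \eqref{der} and the definition of $M$,
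\[
|\beta|\le|z_1-z_2|+Cn,\qquad \lc|z_1-z_2|\le\|u\|_1+Cn .
\]
Thus \eqref{linc} with $\eta=\lc/2$ gives $\|u\|_1+|z_1-z_2|+|\beta|\le C(\Delta(0)+n)$. By \eqref{lina}, $|u(0,t)|\le C(t^{-1/2}\Delta(0)+n)$. Equations \eqref{mass} and \eqref{sys4} now yield $n(t)\le C\Delta(0)+C\int_0^tn$, and Gronwall's inequality completes the proof.
\end{proof}

\subsection{Control law near a steady state}

The next lemma is an instance of the classical modal approach to sampled-data stabilization; see, e.g., \cite{rosen}.

\begin{lemma}\label{lem:loc}
For each $L>0$ there are $h\ge\tau$, a bounded linear functional $K$ on $\cH$, an equivalent norm $\|\cdot\|_*$, and $\delta,C>0$ with the following property. If $|L'-L|<\delta$ and $n:=\|\bx(0)-\be_{L'}\|_*<\delta$, then the input $q=q^*(L')+K(\bx(0)-\be_{L'})$ keeps $l\in[L/2,2L]$ on $[0,h]$, and
\[
\|\bx(h)-\be_{L'}\|_*\le e^{-\Gamma h}n,\qquad \max_{[0,h]}\|\bx-\be_{L'}\|_*+d_{L'}(S(h))\le Cn .
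\]
\end{lemma}

\begin{proof}
Let $\dot\bx=\mathbf A\bx+\mathbf BU$ be the linearization of \eqref{weak} at $\be_L$. G\aa rding's inequality and the compactness of $\cV\subset\cH$ show that $\mathbf A$ generates a compact analytic semigroup on $\cH$ and on $\cV'$. Let $\Pi$ be the finite-rank spectral projection for the eigenvalues with real part at least $-2\Gamma$.

For every $s\in\mathbb C$ and $\mathbf f\in\cH$, the equation $(s-\mathbf A)\bx-\mathbf BU=\mathbf f$ has a solution $(\bx,U)$. To see this, set the length component of $\bx$ to zero. The length equation then determines $\hat c(1)$, and the cone equation determines $\hat c_\xi(1)$. The remaining equation is a linear second-order ODE in $\xi$, which we solve with these Cauchy data. The boundary condition at $\xi=0$ defines $U$.

By the Hautus test, $(\mathbf A\Pi,\Pi\mathbf B)$ is therefore controllable on the range of $\Pi$. Choose $h\ge\tau$ so that $(s-s')h\notin2\pi i\mathbb Z\setminus\{0\}$ whenever $s,s'$ are among these eigenvalues or zero. The ZOH discretization with period $h$ is then controllable \cite{sontag}, so some gain $K=K\Pi$ makes it nilpotent. The full sampled operator is block triangular, and its spectral radius is at most $e^{-2\Gamma h}$. Hence its norm is less than $e^{-\Gamma h}$ in some equivalent norm.

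By Lemma~\ref{lem:wp}(i), the nonlinear sampled map is $C^1$ jointly in $(\bx(0),L')$, and it fixes $\be_{L'}$. The mean value inequality gives the bounds in $\|\cdot\|_*$. The bound on $d_{L'}$ follows from \eqref{lina} applied to $\pm(c-\varphi(L'-\cdot))$.
\end{proof}

\subsection{Control law for a short axon}

Lemma~\ref{lem:loc} does not say how $\delta$ behaves as $L\to0$. We need the following quantitative version.

\begin{lemma}\label{lem:thin}
There are $\eps_0,\delta_0>0$ such that, for $0<\eps<\eps_0$, every state with
\[
|l-\eps|+|z|+\|c-\varphi(\eps-\cdot)\|_1\le\delta_0\eps
\]
can be steered to $E_\eps$ with inputs $q=q_0+O(\eps)$.
\end{lemma}

\begin{proof}
Put $u=c-\varphi(\eps-\cdot)$, $\zeta=l-\eps$, $X=(z,\zeta)^\top$, and $U=q-q^*(\eps)$. Let $y_\eps$ be the value of $y$ at $E_\eps$. While $|X|\le\eps/2$, Taylor expansion of $y$ and of \eqref{ydot} gives
\begin{align*}
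y-y_\eps&=\lc z+\ci(1-\nu\lc)\zeta+O(\eps|X|+\|u\|_1),\\
\dot y&=DU+\sigma\ci\zeta+(D\nu-g\lc)(z-\nu\ci\zeta)-r(\rho+\nu\lc\ci)z+O(\eps|X|+\|u\|_1).
\end{align*}
Integrate the second line, and use the first line and $\dot\zeta=rz$. The result is
\[
X(t)=X(0)+\int_0^t(A_0X+B_0U)\,ds+\mathcal R(t),\qquad A_0=\begin{bmatrix}a_1&a_2\\ r&0\end{bmatrix},\quad B_0=\begin{bmatrix}D/\lc\\0\end{bmatrix},
\]
where $a_1,a_2$ do not depend on $\eps$ and $\mathcal R$ collects the error terms. The pair $(A_0,B_0)$ is controllable. Choose $h\ge\tau$, a gain $K_0$, and a norm $|\cdot|_0$ in which its sampled closed loop has norm at most $1/4$. Apply $U=K_0X(0)$ on $[0,h]$.

Since $|u(l)|\le C|X|$ and $l\le2\eps$, estimate \eqref{linb} gives $|\mathcal R(t)|\le C\|u(0)\|_1+C\eps\sup_{[0,t]}|X|$. Let $n=|X(0)|+\|u(0)\|_1$. For small $\eps$, Gronwall's inequality gives $|X|\le Cn$. The condition $|X|\le\eps/2$ therefore persists on $[0,h]$ if $n/\eps$ is small. By \eqref{lina}, $\|u(h)\|_\infty\le Cn$. Hence
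\[
|X(h)|_0\le\tfrac14|X(0)|_0+C_1\|u(0)\|_1+C\eps n,\qquad\|u(h)\|_1\le C\eps n ,
\]
with constants independent of $\eps$. For small $\eps$, each such hold at least halves $|X|_0+4C_1\|u\|_1$. Iteration proves the lemma.
\end{proof}

\section{Event-triggered Boundary Control}

This section defines the controller. Take $h$, $K$, $\|\cdot\|_*$, and $\delta$ from Lemma~\ref{lem:loc} with $L=\ls$. Write $\be=\be_{\ls}$ and $\Omega=\{S:\|\bx-\be\|_*<\delta\}$. The \emph{cost} of a hold is its duration, plus $|q|$, plus the maximum of $\Xi$ during the hold. Let $V(S)\in[0,\infty]$ be the infimum of the total cost over the finite schedules that take $S$ into $\Omega$, with $V=0$ on $\Omega$. For each $S\notin\Omega$ with $V(S)<\infty$, select such a schedule of cost at most $V(S)+\tau/2$, and call its first hold $(\hat q(S),\hat h(S))$.

\begin{definition}\label{def}
The first event is $t_0=0$. At an event $t_j$, the input on $[t_j,t_{j+1})$ and the next event are determined as follows.
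\begin{enumerate}
\item If $S(t_j)\notin\Omega$, then $q=\hat q(S(t_j))$ and $t_{j+1}=t_j+\hat h(S(t_j))$.
\item If $S(t_j)\in\Omega$, then $q=q^*(\ls)+K(\bx(t_j)-\be)$ and
\[
t_{j+1}=\inf\{t\ge t_j+h:\ \|\bx(t)-\be\|_*>m(t)\},\qquad \dot m=-\Gamma m,\quad m(t_j)=\|\bx(t_j)-\be\|_* .
\]
If this set is empty, there is no further event.
\end{enumerate}
\end{definition}

The first rule is self-triggered. The second combines a waiting time, as in \cite{selivanov}, with a decaying performance threshold, as in \cite{mazo}.

\begin{lemma}\label{lem:loop}
If $V(S(0))<\infty$, then some event state $S(t_J)$ lies in $\Omega$, and the holds before the first such event have total cost at most $2V(S(0))$. For all $t\ge t_J$ the solution exists, $l\in[\ls/2,2\ls]$, and
\[
\|\bx(t)-\be\|_*\le Ce^{-\Gamma(t-t_J)}\|\bx(t_J)-\be\|_* ,
\]
with $C$ independent of the initial state.
\end{lemma}

\begin{proof}
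A hold given by the first rule has a cost $\kappa\ge\tau$. The rest of the selected schedule shows that
$V(S(t_{j+1}))\le V(S(t_j))+\tau/2-\kappa\le V(S(t_j))-\kappa/2$.
Summation proves the first assertion.

Under the second rule, Lemma~\ref{lem:loc} gives $\|\bx-\be\|_*\le Cm$ on $[t_j,t_j+h]$ and $\|\bx-\be\|_*\le m$ at $t_j+h$. By the trigger and continuity, the latter inequality holds up to and including $t_{j+1}$. Thus there is no collapse, $S(t_{j+1})\in\Omega$, and $m$ does not increase when it is reset. Induction gives the estimate.
\end{proof}

\section{Main Results}

We now show that Definition~\ref{def} applies to every initial state, and we derive the closed-loop estimates. The key fact, proved in Section~\ref{sec:stab}, is the following.

\begin{proposition}\label{prop}
The function $V$ is bounded on $B_R$ for every $R$.
\end{proposition}

\subsection{Prescribed Dwell-Time}

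\begin{theorem}\label{thm:dwell}
Let the model parameters be positive, let $\theta\ge0$, and let $\ls,\tau,\Gamma>0$ be arbitrary. For every initial state, the plant \eqref{sys1}--\eqref{sys4} with the controller of Definition~\ref{def} has a unique solution on $[0,\infty)$. It satisfies $l(t)>0$ for all $t$ and $t_{j+1}-t_j\ge\tau$ for all $j$. In particular, Zeno behavior does not occur.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop}, the controller is defined at every state. Both rules hold the input for at least $\tau$. Existence and uniqueness follow from Lemmas~\ref{lem:wp} and \ref{lem:loop}.
\end{proof}

\subsection{Global Stability Analysis}\label{sec:stab}

\begin{theorem}\label{thm:main}
Under the assumptions of Theorem~\ref{thm:dwell}, for every $R>0$ there is $c_R>0$ such that every closed-loop solution with $S(0)\in B_R$ satisfies $|q(t)|\le c_R$ and
\begin{equation}
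Z(t)\le c_R\,Z(0)\,e^{-\Gamma t}\qquad\text{for all }t\ge0.\label{main}
\end{equation}
The controller does not depend on $R$.
\end{theorem}

The proof uses three holds. The first stores enough tubulin to prevent collapse. The second makes the axon retract. The third brakes the retraction so that the tip almost comes to rest at a very short length, at a time when switching is allowed.

\begin{lemma}\label{lem:rescue}
For each $R$ there is $Q\ge0$ with the following property. Let $S(0)\in B_R$, and let $q$ be piecewise constant, with $q=Q$ on $[0,\tau)$ and $q\ge q_-$ on $[\tau,3\tau]$. Then $M\ge\lc\ci+1$ on $[\tau,3\tau]$, and $l$ has a positive lower bound on $[0,3\tau]$ that depends only on $R$ and $\sup|q|$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:side} with $\varsigma=-1$ gives $\cc\ge-C$ and $c(0,t)\ge-Ct^{-1/2}$, with $C$ independent of $Q$. Thus $l\ge1/(2R)$ on an interval $[0,T_0]$, where $T_0\in(0,\tau]$ is independent of $Q$. By \eqref{mass}, $M\ge DQT_0e^{-3g\tau}-C$ on $[T_0,3\tau]$ while the solution exists. Choose $Q$ so that this bound exceeds $\lc\ci+1$. On the same interval, Lemma~\ref{lem:side} bounds $|c|$ in terms of $R$ and $\sup|q|$. Hence $\lc z\ge1-C'l$, and $l$ increases whenever $l<1/C'$.
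\end{proof}

In what follows, $S^\sharp$ is the state reached from a given initial state by the hold $(Q,\tau)$.

\begin{lemma}\label{lem:doom}
Starting from $S^\sharp$, every sufficiently negative constant input causes collapse within time $\tau$.
\end{lemma}

\begin{proof}
Suppose that a constant input $q\le0$ gives a solution on $[0,\tau]$. By Lemma~\ref{lem:side}, there is $C_0$ independent of $q$ such that
\[
c\le C_0,\qquad v\le C_0,\qquad l\le C_0,\qquad\|c^-\|_1+\lc\cc^-\le C_0(1+|q|).
\]
Since $z$ is bounded above and $r\int_0^\tau z\,dt\ge-l(0)$, the integral $\int_0^\tau|z|\,dt$ is also bounded independently of $q$.

Use \eqref{moment} with $\psi=e^{-k(l(t)-x)}$, and put $\gamma=Dk^2-kC_0-g$. The integral term is $(Dk^2+ak-g-kv)\int c\psi$. Its coefficient exceeds $\gamma$ by $k(a+C_0-v)\ge0$, and $\int c\psi=I_\psi-\lc\cc\le C_0^2$. Therefore
\[
\dot I_\psi\le\gamma I_\psi-D|q|e^{-kC_0}+C_k(1+|z|),
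\]
with $C_k$ independent of $q$. For $\gamma>0$, integration gives
\[
-C_0(1+|q|)\le I_\psi(\tau)\le C_k'-|q|\,De^{-kC_0}\,\frac{e^{\gamma\tau}-1}{\gamma}.
\]
Since $\gamma$ grows quadratically in $k$, we can fix $k$ so that the coefficient of $-|q|$ on the right exceeds $2C_0$. This bounds $|q|$.
\end{proof}

A \emph{retraction path} is a continuous family of holds $(p(s),h(s))$, $0\le s\le1$, such that $p(s)\le q_0$, the hold for $s=0$ is $(q_-,\tau)$, and the hold for $s=1$ makes $S^\sharp$ collapse. By Lemma~\ref{lem:doom}, one exists with $h\equiv\tau$.

\begin{lemma}\label{lem:graze}
Given a retraction path, there are $\bar q>q_0$ and $C$ such that the following holds for all sufficiently small $\eps>0$. Some hold of the path, followed by a hold with value in $[q_0,\bar q]$ and duration in $[\tau,2\tau]$, takes $S^\sharp$ without collapse to a state with
\begin{equation}
|l-\eps|+|z|+\|c-\varphi(\eps-\cdot)\|_1\le C\eps^2.\label{goal}
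\end{equation}
\end{lemma}

\begin{proof}
All constants in this proof are independent of $\eps$.

\emph{Step 1: Retraction.} Along solutions with bounded $c$ and $l$, the definitions of $y$ and $q_0$, together with \eqref{ydot}, give
\[
y=\lc z+O(l),\qquad\dot y=D(q-q_0)+O(l+|z|).
\]
Put $N=l+y^-$. Then $\dot l\ge-CN$, and $l+|z|\le CN$ wherever $y<0$. Hence, almost everywhere,
\begin{equation}
\dot N\ge-CN-D(q-q_0)^+.\label{N}
\end{equation}
Since $p(s)\le q_0$, we obtain $N\ge\delta_1>0$ during all holds of the path. When $l<\delta_1$, this gives $\lc z\le-\delta_1+Cl$. So there is $\delta_2>0$ such that, during these holds,
\begin{equation}
l\le\delta_2\quad\Longrightarrow\quad z\le-\delta_2.\label{trans}
\end{equation}

Let $s_c$ be the smallest $s$ whose hold causes collapse. It exists by Lemma~\ref{lem:wp}(i), and it is positive by Lemma~\ref{lem:rescue}. For $s<s_c$, let $Y(s)$ be the final state of the hold, which is continuous in $s$. Let $\eps$ be smaller than $\delta_2$ and than the length of $Y(0)$. For $s$ slightly below $s_c$, the length falls below $\eps$ during the hold, by continuous dependence. It then keeps decreasing, by \eqref{trans}. Thus there is a first $s_\eps\in(0,s_c)$ at which $Y(s_\eps)$ has length $\eps$.

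Restart the clock, and apply a constant input $q$ to $Y(s)$. By Lemma~\ref{lem:side}, $c\ge-C$ on $[0,\tau]$, uniformly in $s<s_c$ and $q\ge0$. By \eqref{mass}, we can therefore fix $\bar q>q_0$ so that
\begin{equation}
D\bar q\ge g(\lc\ci+1),\qquad M(\tau)\ge\lc\ci+1\ \text{ whenever $q=\bar q$ and the solution reaches time $\tau$.}\label{qbar}
\end{equation}
Lemma~\ref{lem:der} applies uniformly for $s<s_c$, $q\in[q_0,\bar q]$, and $t\le2\tau$. In particular,
\begin{equation}
l=\eps,\quad z\le0\quad\Longrightarrow\quad M\le\lc\ci+C\eps.\label{lowmass}
\end{equation}
Since $c_x$ is bounded, \eqref{goal} follows once we have $|l-\eps|+|z|\le C\eps^2$ at some time in $[\tau,2\tau]$.

\emph{Step 2: Turning points at length $\eps$.} Define the continuous map
\[
F(s,t,q)=\big(l(t)-\eps,\ z(t)\big)
\]
wherever the solution from $Y(s)$ with input $q$ exists at time $t$. Let $F(s,t,q)=0$ with $t\le\tau$. By \eqref{trans}, $l+|z|\ge\delta_2$ at time $0$. Since $\dot l$ and $\dot z$ are bounded, $t$ is bounded below for small $\eps$. Also, \eqref{N} gives $C\eps\ge N(t)\ge\delta_1e^{-C\tau}-D\tau(q-q_0)$. Hence there are $T_1,\delta_3>0$ such that
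\begin{equation}
t\ge T_1,\qquad q\ge q_0+\delta_3.\label{away}
\end{equation}
At times after $T_1/2$, \eqref{der} and \eqref{sys2} give $c_x(l)=-q-\theta\cc+O(l)$. Substitution into \eqref{sys3} yields
\[
\lc\dot z=D(q-q_0)+O(l+|z|).
\]
So there is $T_2\in(0,T_1/2]$ such that the solution exists up to time $t+T_2$ and
\begin{equation}
\ddot l>0\quad\text{on }[t-T_2,t+T_2].\label{convex}
\end{equation}

Call $(s,t,q)\in[0,s_\eps]\times[0,\tau]\times[q_0,\bar q]$ a \emph{touch} if $F(s,t,q)=0$ and $l\ge\eps$ on $[0,t]$. The set $\Sigma$ of touches is compact. Indeed, the solution for a limit point has $l\ge\eps$ for as long as it exists before time $t$, so it cannot collapse. There is no touch with $s=0$, by Lemma~\ref{lem:rescue} and \eqref{lowmass}. There is none with $s=s_\eps$, by \eqref{trans}. There is none with $t=0$ or $q=q_0$, by \eqref{away}. A touch with $t=\tau$ proves the lemma, so assume from now on that there is none.

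\emph{Step 3: A solution that touches twice.} Suppose that $(s,t',q)$ and $(s,t'',q)$ are touches with $t'<t''$. By \eqref{convex}, $T=t''-t'$ lies in $[T_2,\tau]$. At both times we have $l=\eps$, $z=0$, and $|c-\ci|\le C\eps$. The two states are thus at distance $\Delta\le C\eps^2$, and \eqref{lip} gives
\[
|l(t+T)-l(t)|+|z(t+T)-z(t)|\le C\eps^2,\qquad t'\le t\le2\tau-T,
\]
while the solution exists. Every time in $[t',2\tau]$ is brought into $[t',t'']$ by at most $2\tau/T_2$ shifts of length $T$. Therefore $l\ge\eps-C\eps^2>0$, and the solution exists on $[0,2\tau]$. At a time $t'+nT\in[\tau,2\tau]$, with $n$ an integer, we have $|l-\eps|+|z|\le C\eps^2$. This proves the lemma in this case.

\emph{Step 4: The remaining case is impossible.} Suppose that no solution touches twice. At each touch we then have $l>\eps$ on $[0,t)$. Every nearby zero of $F$ is also a touch: continuous dependence gives $l>\eps$ on $[0,t-T_2/2]$, and \eqref{convex} covers the remaining times. Hence $\Sigma$ has a bounded, relatively open neighborhood $\mathcal U$ in $\R^2\times[q_0,\bar q]$ whose closure lies in the domain of $F$ and contains no other zeros. Let $\mathcal U_q$ be its slice at $q$. Since $F$ has no zero on the relative boundary of $\mathcal U$, the Brouwer degree $\deg(F(\cdot,\cdot,q),\mathcal U_q,0)$ is independent of $q$, by generalized homotopy invariance \cite{lloyd}. It is zero at $q_0$, where there is no touch. We show that it equals $-1$ at $\bar q$.

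Let $q=\bar q$, and define
\[
\ell(s)=\max\Big\{\inf_{[0,\tau]}l,\ \eps/2\Big\}-\eps,\qquad 0\le s\le s_\eps,
\]
where the infimum is zero in case of collapse. This function is continuous. We have $\ell(0)>0$ for small $\eps$, by Lemma~\ref{lem:rescue}, and $\ell(s_\eps)<0$, by \eqref{trans}.

If $\ell(s)=0$, the minimum of $l$ is not attained at $\tau$, by \eqref{qbar} and \eqref{lowmass}. It is therefore attained at a touch. Conversely, let $(s,t,\bar q)$ be a touch. The state at time $t$ is nonnegative for small $\eps$, and it stays nonnegative by Lemma~\ref{lem:side}. Then \eqref{mass} and \eqref{qbar} give
\[
M(t+t')\ge\lc\ci+1-e^{-gt'},\qquad t'\ge0.
\]
A first return of $l$ to $\eps$ would have $z\le0$ and, by \eqref{convex}, $t'\ge T_2$. This contradicts \eqref{lowmass} for small $\eps$. So $\ell(s)=0$, and $t$ is the only minimizer of $l$ on $[0,\tau]$.

By \eqref{convex} and continuous dependence, the zero set of $\ell$ has an open neighborhood $\mathcal O$ on whose closure the minimizer $t(s)$ is unique and continuous. Moreover, for some $\eta>0$, $z$ has the sign of $t-t(s)$ when $|t-t(s)|\le\eta$. On the strip $\{s\in\mathcal O,\ |t-t(s)|<\eta\}$, consider the homotopy
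\[
\Big(l\big(t(s)+\kappa(t-t(s))\big)-\eps,\ \ \kappa z(t)+(1-\kappa)(t-t(s))\Big),\qquad0\le\kappa\le1 .
\]
For every $\kappa$, it vanishes only where $t=t(s)$ and $\ell(s)=0$, that is, at the touches. It joins $F$ to $(\ell(s),t-t(s))$. By excision and the product formula, the degree at $\bar q$ equals $\deg(\ell,(0,s_\eps),0)=-1$. This contradiction completes the proof.
\end{proof}

\begin{lemma}\label{lem:chain}
Every state can be steered to every $E_L$, $L>0$.
\end{lemma}

\begin{proof}
Fix a state, and let $\mathcal I$ be the set of $L$ such that it can be steered to $E_L$. Since $C\eps^2\le\delta_0\eps$ for small $\eps$, Lemmas~\ref{lem:rescue}--\ref{lem:graze} and \ref{lem:thin} show that $\mathcal I$ is not empty. Given $L>0$, let $L'$ and $L''$ lie in a sufficiently small neighborhood of $L$, with $L'\in\mathcal I$. Follow a schedule until the state is very close to $E_{L'}$, and then iterate the hold of Lemma~\ref{lem:loc} for the target $L''$. This shows that $L''\in\mathcal I$. So $\mathcal I$ is both open and closed in $(0,\infty)$.
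\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By Lemma~\ref{lem:chain}, every state has a finite schedule that ends in the open set $\Omega$. By Lemma~\ref{lem:wp}(i), the same schedule works, with bounded cost, on a neighborhood of that state. Thus $V$ is bounded on compact sets of states.

For $S(0)\in B_R$, apply the input $Q$ of Lemma~\ref{lem:rescue} on $[0,2\tau]$. Then $l$, $1/l$, and $\cc$ are bounded uniformly over $B_R$, and so is $\|\bx\|_{\cW}$. Hence $\|\bx(h')\|_{\cV}\le C$ for some $h'\in[\tau,2\tau]$. The hold $(Q,h')$ has bounded cost and ends in a compact set of states that depends only on $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $S(0)\in\Omega$, then \eqref{main} follows from Lemma~\ref{lem:loop} and the comparability of $Z$ with $\|\bx-\be\|_*^2$. If $S(0)\in B_R\setminus\Omega$, then $Z(0)$ is bounded below by a positive constant. Proposition~\ref{prop} and Lemma~\ref{lem:loop} bound $t_J$, as well as $|q|$ and $\Xi$ before $t_J$, in terms of $R$. So $Z$ is uniformly bounded on $[0,t_J]$, and afterwards it decays as in Lemma~\ref{lem:loop}. The inputs given by the second rule are bounded because $\Omega$ is bounded.
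\end{proof}

The dependence on $R$ in \eqref{main} is necessary.

\begin{proposition}\label{prop:sharp}
No ZOH controller with a minimum dwell-time $\tau>0$ prevents collapse and achieves $Z(\tau)\le CZ(0)$ with one constant $C$ for all nonnegative initial states.
\end{proposition}

\begin{proof}
Take $c(\cdot,0)=0$ and $\cc(0)=0$, and let $l(0)\to0$. Then $Z(0)$ stays bounded. Suppose that the first input values are bounded above along a subsequence. Lemma~\ref{lem:side} and \eqref{kato} give $\cc\le Ct$. Hence $\dot l\le-r\ci/2$ on a fixed time interval, and the axon collapses when $l(0)$ is small. The first input value must therefore tend to $+\infty$. Then $c\ge0$, and \eqref{mass} gives $M(\tau)\ge Dq\tau e^{-g\tau}\to\infty$. Since $M$ is bounded wherever $Z$ is bounded, $Z(\tau)\to\infty$.
\end{proof}

\subsection{Nonnegativity of the Concentration}

Like the results in \cite{source,petc}, Theorem~\ref{thm:main} does not constrain the sign of $c$. We now add this constraint.

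\begin{theorem}\label{thm:pos}
In addition to the assumptions of Theorem~\ref{thm:dwell}, let
\begin{equation}
g>D\theta^2+a\theta.\label{cond}
\end{equation}
Modify Definition~\ref{def} as follows: replace $\Omega$ by $\Omega_+=\{S\in\Omega:d_{\ls}(S)<\delta'\}$, and admit in the definition of $V$ only schedules along which the state is nonnegative. If $\delta'$, and then $\delta$, are sufficiently small, the following holds for every nonnegative initial state. The conclusions of Theorem~\ref{thm:dwell} are valid, and the state remains nonnegative for all time. For $S(0)\in B_R$,
\[
Z(t)\le c_R\min\big\{1,\ d_{\ls}(S(0))^2\big\}\,e^{-\Gamma t},\qquad t\ge0 .
\]
\end{theorem}

Condition \eqref{cond} is equivalent to each of $\sigma<0$, $\theta<\mu$, and $\nu<\lambda$. The next two lemmas show that some steady state can then be reached with nonnegative inputs.

\begin{lemma}\label{lem:longcone}
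If \eqref{cond} holds and $\mu\lc\ge1$, then every nonnegative state can be steered to some $E_L$ with nonnegative inputs.
\end{lemma}

\begin{proof}
Here $g\lc=D\lambda\mu\lc\ge D\lambda>D\nu$, so $q_0>0$ and $q_-=0$. Apply $q=0$ to $S^\sharp$, and use \eqref{moment} with $\psi=1+\frac{\nu}{\lambda-\nu}e^{-\lambda x}$. This weight satisfies
\[
\nu\psi(0)+\psi'(0)=0,\qquad D\psi''+a\psi'-g\psi=-g,\qquad D\psi'+g\lc\psi\ge g\lc,\qquad\psi'\le0 .
\]
Since $c\ge0$ and $\cc v=\ci v+rz^2$, we obtain
\[
\frac d{dt}\Big[I_\psi+\int_0^l(\rho\psi-\lc\ci\psi')\,dx\Big]\le-g\lc\cc .
\]
The bracket is nonnegative, so $\int_0^t\cc$ is bounded. As $l(t)=l(0)+r\int_0^t\cc-r\ci t$, the axon collapses. There is thus a retraction path with $p\equiv0$, in which only the duration varies. With this path and small $\eps$, all inputs in Lemmas~\ref{lem:graze} and \ref{lem:thin} are nonnegative.
\end{proof}

\begin{lemma}\label{lem:shortcone}
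If \eqref{cond} holds and $\mu\lc<1$, then every nonnegative state can be steered to some $E_L$ with nonnegative inputs.
\end{lemma}

\begin{proof}
Apply a large constant input $q$ to $S^\sharp$ for all time. The constants $C$ below are independent of $q$. The state stays nonnegative. For $Dq\ge g(\lc\ci+1)$, \eqref{mass} keeps $M\ge\lc\ci+1$, which excludes collapse as in Lemma~\ref{lem:rescue}.

\emph{Step 1: A bound on the concentration.} Let $\chi=1+\frac{2+\theta}{\mu-\theta}e^{-\mu x}$. Then $\cL\chi=-g$, $-\chi'(0)-\theta\chi(0)=2$, and $-\mu\chi\le\chi'\le0$. For large $q$, we have $c<q\chi$ initially. A first contact cannot occur in the interior or at $x=0$. At a first contact at the tip, we would have $c_x\ge q\chi'$, $\dot\cc\ge q\chi'v$, and $v\ge r(q-\ci)>0$. Then \eqref{sys3} gives $v(\chi+\lc\chi')\le a\chi-D\chi'$, and so $v(1-\mu\lc)\le a+D\mu$. This is false for large $q$. Hence $c\le Cq$, and the influx $J=Dq+D\nu c(0,t)$ lies in $[Dq,Cq]$.

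\emph{Step 2: Bounds on the length.} Since $K_\pm>0$, we have $\inf_\R\varphi>0$. The function $\Lambda(s)=\lc\ci+\int_0^s\varphi=(D\varphi'(s)+a\varphi(s))/g$ is therefore an increasing bijection of $\R$. Put $G(s)=\int_0^s\varphi+\rho s$. For $L\in\R$, define
\[
w(x,t)=\Lambda(L-x)-\int_x^lc\,d\xi-\lc\cc+\rho(L-l).
\]
Direct calculation gives $w(l)=G(L-l)-\lc z$ and
\begin{align*}
w_t-\cL w&=g\rho(L-l),\\
\tfrac d{dt}w(0,t)+gw(0,t)&=g\Lambda(L)-J+g\rho(L-l),\\
w(l)+\lc w_x(l)&=(\Lambda-\lc\varphi)(L-l)+\rho(L-l).
\end{align*}
The last expression has the sign of $L-l$, because the function $\Lambda-\lc\varphi$ vanishes at $0$ and has derivative $\varphi-\lc\varphi'>0$.

Let $\varsigma=\pm1$ and $\kappa\ge0$. Suppose that $\varsigma(L-l)\ge0$ and $\varsigma(\Lambda(L)-J/g)\ge\kappa$ on a time interval starting at $t'$. Let $A=\sup(\kappa-\varsigma w(\cdot,t'))^+$. Since $1/\lc>\mu$, the function $\kappa e^{-x/\lc}-Ae^{-g(t-t')}$ is a subsolution of the problem for $\varsigma w$. The maximum principle gives, on that interval,
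\begin{equation}
\varsigma\big(G(L-l)-\lc z\big)\ge\kappa e^{-l/\lc}-Ae^{-g(t-t')}.\label{bar}
\end{equation}
First take $\varsigma=\kappa=1$, $t'=0$, and $L$ so large that $A=0$. At a first time with $l=L$, \eqref{bar} would give $z<0$, which is impossible. So $l$ is bounded.

Define $\overline L$ and $\underline L$ by $g\Lambda(\overline L)=\limsup J$ and $g\Lambda(\underline L)=\liminf J$, as $t\to\infty$. Suppose that $\bar l=\limsup l>\overline L$. Use \eqref{bar} with $\varsigma=1$, $\kappa=(\Lambda(\bar l)-\Lambda(\overline L))/2$, and $L$ slightly above $\bar l$. At large times, $z$ is then below a negative constant whenever $l$ is in a fixed neighborhood of $\bar l$. This contradicts the definition of $\bar l$. Hence $\limsup l\le\overline L$, and the choice $\varsigma=-1$ gives $\liminf l\ge\underline L$ in the same way. Taking $\kappa=0$ and letting $L\downarrow\overline L$ or $L\uparrow\underline L$, we also obtain
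\begin{equation}
\limsup\lc|z|\le\max\{|G(s)|:|s|\le\overline L-\underline L\}.\label{zlim}
\end{equation}

\emph{Step 3: Convergence.} As $s\to\infty$, both $q^*(s)$ and $\Lambda(s)$ are asymptotic to positive multiples of $e^{\mu s}$. For large $q$, let $L>0$ now solve $q^*(L)=q$. By Step 1, each of $L$, $\overline L$, $\underline L$ equals $\mu^{-1}\log q+O(1)$. Thus $n=\max\{|\overline L-L|,|\underline L-L|\}\le C$. For $u=c-\varphi(L-\cdot)$, Step 2 gives $\limsup|u(l)|\le Cn$.

The functions $u$, $e^{\sigma t-\theta x}$, and $\chi_0=(\mu-\theta)e^{\lambda x}+(\lambda+\theta)e^{-\mu x}$ all solve \eqref{sys1} with zero Robin data at $x=0$. For any $\eta>0$, the comparison principle therefore gives, at large times and for some constant $A'$,
\[
|u|\le(Cn+\eta)e^{-\lambda\underline L}\chi_0(x)+A'e^{\sigma t-\theta x}.
\]
Since $\sigma<0$ and $J-g\Lambda(L)=D\nu u(0,t)$, it follows that $n\inf_\R\varphi\le Cne^{-\lambda\underline L}$. For large $q$ this forces $n=0$. Then $l\to L$, $z\to0$ by \eqref{zlim}, and $\|u\|_\infty\to0$.
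\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Fix $L>0$ and a duration. By Lemma~\ref{lem:wp}(i), \eqref{lina}, and the positivity of $\varphi$ on $[0,L]$, there is $\eta>0$ such that a hold of this duration keeps $c>0$ whenever $d_L(S)+|q-q^*(L)|<\eta$ at its start. Call such a hold \emph{gentle}. In the proof of Lemma~\ref{lem:chain}, we can take the neighborhood of $L$ so small that all the appended holds are gentle, by the estimates of Lemma~\ref{lem:loc}. With Lemmas~\ref{lem:longcone} and \ref{lem:shortcone}, every nonnegative state thus has a finite schedule into $\Omega_+$ that consists of at least one hold with $q\ge0$, followed by gentle holds.

The same schedule works for nearby nonnegative states. Indeed, the holds with $q\ge0$ preserve nonnegativity. The later holds stay gentle, and the final state stays in $\Omega_+$, by Lemma~\ref{lem:wp}(ii). Since $Q\ge0$, the proof of Proposition~\ref{prop} now bounds the modified function $V$ on the nonnegative states of $B_R$.

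Finally, let $S(t_j)\in\Omega_+$. For small $\delta'$ and $\delta$, the hold is gentle on $[t_j,t_j+h]$. For $t_j+h\le t\le t_{j+1}$, estimate \eqref{lina} on $[t-h,t]$ gives $d_{\ls}(S(t))\le C\delta<\delta'$. Hence $c>0$ throughout, and $S(t_{j+1})\in\Omega_+$. Lemma~\ref{lem:loop} therefore holds with $\Omega_+$ in place of $\Omega$. We have $Z\le Cd_{\ls}^2$ on $\Omega_+$, and $d_{\ls}$ has a positive lower bound outside $\Omega_+$. The estimate follows as in Theorem~\ref{thm:main}.
\end{proof}

\section{Biological Parameter Values}

The values used in \cite{source} are $D=10^{-11}$, $a=10^{-8}$, $g=5\times10^{-7}$, and $\lc=4\times10^{-6}$, in SI units. With $\theta=1$ in the same units, $D\theta^2+a\theta\approx10^{-8}$, so \eqref{cond} holds with a factor of about $50$ to spare. Here $\mu\lc\approx1.9\times10^{-4}$, which is the case of Lemma~\ref{lem:shortcone}. All three theorems thus apply to these values, for every target length and every dwell-time. Condition \eqref{cond} holds automatically for Neumann actuation, $\theta=0$. For $\theta=1$, it is weaker than the condition $g>2D+a$ of \cite{petc}. We report no simulations, because the proofs establish the existence of $\hat q$, $\hat h$, and $c_R$ without computing them.

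\section{Conclusion}

Event-triggered actuation at the soma stabilizes the axon growth model globally, at any exponential rate, however long the imposed time between updates may be. The overshoot constant necessarily depends on the initial state. Under \eqref{cond}, a nonnegative concentration can also be kept nonnegative. We do not know whether nonnegativity can be preserved without \eqref{cond}. Other open problems are a computable law far from the target, quantitative bounds on $c_R$, and an output-feedback version with the same dwell-time.

\begin{thebibliography}{99}\small

\bibitem{angenent} S.~B. Angenent, ``Nonlinear analytic semiflows,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~115, pp.~91--107, 1990.

\bibitem{bradbury} E.~J. Bradbury and L.~M. Carter, ``Manipulating the glial scar: chondroitinase ABC as a therapy for spinal cord injury,'' \emph{Brain Res. Bull.}, vol.~84, pp.~306--316, 2011.

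\bibitem{clss} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, pp.~1394--1407, 1997.

\bibitem{coron} J.-M. Coron and E.~Tr\'elat, ``Global steady-state controllability of one-dimensional semilinear heat equations,'' \emph{SIAM J. Control Optim.}, vol.~43, pp.~549--569, 2004.

\bibitem{lions} R.~Dautray and J.-L. Lions, \emph{Mathematical Analysis and Numerical Methods for Science and Technology}, vol.~5, ch.~XVIII. Springer, 1992.

\bibitem{petc} C.~Demir, M.~Diagne, and M.~Krstic, ``Periodic event-triggered boundary control of neuron growth with actuation at soma,'' arXiv:2404.19206.

\bibitem{dkk21} C.~Demir, S.~Koga, and M.~Krstic, ``Neuron growth control by PDE backstepping: Axon length regulation by tubulin flux actuation in soma,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021, pp.~649--654.

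\bibitem{dkkdelay} C.~Demir, S.~Koga, and M.~Krstic, ``Input delay compensation for neuron growth by PDE backstepping,'' \emph{IFAC-PapersOnLine}, vol.~55, no.~36, pp.~49--54, 2022.

\bibitem{dkk22} C.~Demir, S.~Koga, and M.~Krstic, ``Neuron growth output-feedback control by PDE backstepping,'' in \emph{Proc. American Control Conf.}, 2022, pp.~4159--4164.

\bibitem{source} C.~Demir, S.~Koga, and M.~Krstic, ``Event-triggered control of neuron growth with actuation at soma,'' arXiv:2310.00131.

\bibitem{diehl} S.~Diehl, E.~Henningsson, A.~Heyden, and S.~Perna, ``A one-dimensional moving-boundary model for tubulin-driven axonal growth,'' \emph{J. Theoret. Biol.}, vol.~358, pp.~194--207, 2014.

\bibitem{kkk} S.~Koga, I.~Karafyllis, and M.~Krstic, ``Sampled-data control of the Stefan system,'' arXiv:1906.01434.

\bibitem{lloyd} N.~G. Lloyd, \emph{Degree Theory}. Cambridge University Press, 1978.

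\bibitem{mazo} M.~Mazo Jr., A.~Anta, and P.~Tabuada, ``An ISS self-triggered implementation of linear controllers,'' \emph{Automatica}, vol.~46, pp.~1310--1314, 2010.

\bibitem{pighin} D.~Pighin and E.~Zuazua, ``Controllability under positivity constraints of semilinear heat equations,'' \emph{Math. Control Relat. Fields}, vol.~8, pp.~935--964, 2018.

\bibitem{rathnayake} B.~Rathnayake and M.~Diagne, ``Observer-based event-triggered boundary control of the one-phase Stefan problem,'' arXiv:2210.00412.

\bibitem{rosen} I.~G. Rosen and C.~Wang, ``On stabilizability and sampling for infinite dimensional systems,'' \emph{IEEE Trans. Automat. Control}, vol.~37, pp.~1653--1656, 1992.

\bibitem{selivanov} A.~Selivanov and E.~Fridman, ``Event-triggered $H_\infty$ control: A switching approach,'' \emph{IEEE Trans. Automat. Control}, vol.~61, pp.~3221--3226, 2016.

\bibitem{sontag83} E.~D. Sontag, ``A Lyapunov-like characterization of asymptotic controllability,'' \emph{SIAM J. Control Optim.}, vol.~21, pp.~462--471, 1983.

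\bibitem{sontag} E.~D. Sontag, \emph{Mathematical Control Theory}, 2nd ed., ch.~3. Springer, 1998.

\end{thebibliography}
\end{document}
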